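\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title[The Pricing Error of the American Put]{Bounding the Pricing Error of the American Put for L\'evy Processes by European Truncation Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the $N$-step Bermudan put prices of two arbitrary random walks with a common discount factor less than one. In every $L^p$ norm in the log-price, their difference is at most $2(1+\log N)$ times the sum of the truncation errors that one walk commits on the European put prices of the other. We apply this comparison to exponential L\'evy models with a positive interest rate and no dividends. In every such model, replacing the jumps smaller than $\eps$ by a Brownian motion and a skewness correction changes the American put price by $O(\eps^2\log^2\eps)$ in $L^1$. An example shows that the exponent $2$ is sharp. For stable-like L\'evy densities the error is $O(\eps^2)$, both in $L^1$ and pointwise in the continuation region. For a subclass containing the CGMY and NIG models, we give a monotone finite difference algorithm on an unbounded grid whose mean error on bounded intervals is $O((\Delta t+\Delta x^2)\log^2\Delta t)$.
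\end{abstract}

\maketitle

\section{Introduction}

L\'evy processes with infinitely many small jumps, such as the CGMY and the normal inverse Gaussian (NIG) processes, are standard models for stock returns (see \cite{CT}). An American put in such a model is usually priced through a simpler one: either a Markov chain on a grid, or a jump diffusion in which the small jumps have been traded for extra volatility (see \cite{AR}). Bayraktar and Xing \cite{BX} price the put for a jump diffusion by a monotone sequence of stopping problems for geometric Brownian motion, and they point to this trade as the way to reach infinite activity. They do not estimate its error, and the order $\Delta t+\Delta x^2$ that enters their convergence proof is the order of the scheme for the linear equation. In this paper we prove an inequality that turns error estimates for the linear equation into error estimates for the American put.

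Let $Q_0$ and $Q_1$ be the one-step pricing operators of two random walks with the same discount factor in $(0,1)$. Typically $Q_0$ is the true model and $Q_1$ is a monotone scheme. If $g$ is the put payoff and $u^0_0,u^1_0$ are the two Bermudan prices with $N$ steps, as functions of the log-price, then
\begin{equation}\label{eq:intro}
\|u^1_0-u^0_0\|_p\le 2(1+\log N)\sum_{i=0}^{N-1}\|(Q_1-Q_0)Q_0^i g\|_p,\qquad 1\le p\le\infty .
\end{equation}
The sum is the classical ``consistency and stability'' bound for the \emph{European} put. Nothing is assumed about the step distributions. Theorem~\ref{thm:main} is a sharper form of \eqref{eq:intro}, and Theorem~\ref{thm:levy} is its version in continuous time. For exponential L\'evy models with a positive interest rate and no dividends we obtain the following consequences.
\begin{enumerate}
\item[i)] Suppose that the transition semigroups of two models are analytic in $L^1$, and that their European put prices differ by at most $D$ at all spots and all maturities up to $T$. Then their American put prices differ by $O(D\log^2D)$ as $D\to0$, with a constant that depends on the models only through the analyticity bound (Corollary~\ref{cor:analytic}).
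\item[ii)] In every model, replacing the jumps smaller than $\eps$ by a Brownian motion and a skewness correction costs $O(\eps^2\log^2\eps)$ in $L^1$ and $O(\eps|\log\eps|)$ uniformly (Theorem~\ref{thm:all}). Neither exponent can be raised (Proposition~\ref{prop:sharp}).
\item[iii)] If the L\'evy density is stable-like of index $\alpha\in(0,2)$, this error is $O(\eps^2)$, in $L^1$ and locally uniformly in the continuation region. For CGMY and NIG the correction is not needed (Theorem~\ref{thm:stable}).
\item[iv)] Suppose in addition that the variance is finite and, when $\alpha\ge1$, that the small jumps are nearly symmetric. Then a version of the iterated finite difference algorithm of \cite{BX} on an unbounded grid has mean error $O((\Delta t+\Delta x^2)\log^2\Delta t)$ on bounded intervals, with or without a Brownian component (Theorem~\ref{thm:scheme}).
\end{enumerate}

Estimates of this order are difficult because the price is not smooth across the exercise boundary. In a pure jump model even its first derivative may jump there (see \cite{LM12}). Error bounds for small jump approximations are given in \cite{Dia}, and for finite difference schemes for the linear equation in \cite{CV}. For nonlinear integro-differential equations the usual method is to mollify the solution, which gives up much of the order of consistency, see e.g.\ \cite{JKL}, \cite{BJK} and \cite{CJ}. For a class of stationary equations of order $\alpha\in(1,2)$ that contains obstacle problems, \cite{CJ} obtains orders in $\Delta x$ between $3/5$ and $2/3$ for diffusion corrected quadrature schemes, and $\alpha/2$ for powers of the discrete Laplacian. Pointwise rates for a stationary nonlocal obstacle problem, based on the H\"older regularity of its solution, are proved in \cite{BNST}. These papers cover much more general equations than ours and work in the maximum norm. For the put in the Black--Scholes model, Lamberton \cite{L} proved that the binomial tree has the European rate up to logarithms, using the smoothness of the exercise boundary. We know of no earlier second order bound for the finite horizon American put in pure jump models of infinite variation, and of no earlier inequality like \eqref{eq:intro}.

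Our proof needs no regularity of the exercise boundary. It starts from two known ideas: Lindeberg-type interpolation between two models, and the representation of the American put as a mixture of put payoffs whose strike is a running maximum (see \cite{DLT} and \cite{M} for the infinite horizon, and \cite{BF} for a general theory). The new step is Proposition~\ref{prop:key}. It shows, path by path, that translating the starting point by the maximum that remains after exercise is an injective map. The resulting bound weights the maturity $j$ by $1/j$, as Spitzer's identity \cite{S} does for a flat boundary; see \cite{DL} for the use of that identity in the error analysis of lookback options.

In the next section we prove the inequality. In Section 3 we apply it to jump diffusion approximations, and in Section 4 to a numerical algorithm. The last section contains the example that shows sharpness.

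\section{An Inequality between American Pricing Errors and European Truncation Errors}

Throughout, the strike is $1$, $x$ is the logarithm of the stock price, and $g(x)=(1-e^x)^+$. We write $\|\cdot\|_p$ for the norm of $L^p(dx)$. For a measure, $\|\cdot\|_1$ is its total variation, and $\|\cdot\|_p$ with $p>1$ is the norm of its density (infinite if there is none). Note that
\[
g''-g'=\delta_0,\qquad \|g''\|_1=2 .
\]
A put with spot $S$ and strike $K$ is worth $Ku(\log(S/K))$ if $u$ is the price for strike $1$. So the $L^1$ norm of an error is its integral over all strikes, at a fixed spot, with respect to $dK/K^2$.

\subsection{Random walks}
Let $\rho\in(0,1)$, and let $(X_n)$ be a random walk on $\R$ with $X_0=0$ and an arbitrary step distribution. Define $Qf(x)=\rho\,\E f(x+X_1)$ and the Bermudan prices
\begin{equation}\label{eq:berm}
u_N=g,\qquad u_n=\max(g,Qu_{n+1})=\max(1-e^x,Qu_{n+1}),\quad 0\le n<N .
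\end{equation}
Let $\zeta$ be an integer valued random variable, independent of the walk, with $\P(\zeta\ge n)=\rho^n$ for $n\ge0$. We first record the form of the running maximum representation that we need.

\begin{proposition}\label{prop:rep}
For each $n<N$ there is $b_n\in\R$ such that $Qu_{n+1}(x)-(1-e^x)$ has the sign of $x-b_n$. Put $b_N=0$. Then $u_n=g*\gamma_n$ for $0\le n\le N$, where $\gamma_n$ is the law of
\[
M_n=\max\{b_{n+i}-X_i:\ 0\le i\le (N-n)\wedge\zeta\}.
\]
\end{proposition}

\begin{proof}
The representation is clear for $n=N$. Assume it for $n+1$. As a function of $S=e^x$, the difference $Qu_{n+1}-(1-S)$ is then convex, tends to $\rho-1<0$ as $S\to0$, and is nonnegative at $S=1$. It therefore has exactly one zero $e^{b_n}$, and it changes sign there.

Let $M'=-\infty$ with probability $1-\rho$, and otherwise let $M'$ be $M_{n+1}$ minus an independent step of the walk. Then $M_n$ has the law of $b_n\vee M'$, and $Qu_{n+1}(x)=\E g(x-M')$ with $g(+\infty)=0$. For $x\ge b_n$ we get
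\[
g*\gamma_n(x)=\E g(x-M')=Qu_{n+1}(x)=u_n(x).
\]
For $x\le b_n$ we have $g*\gamma_n(x)=1-e^x\E e^{-M_n}$. Taking $x=b_n$ shows that $\E e^{-M_n}=1$, so this is again $u_n(x)$.
\end{proof}

Let $\tau(x)$ be the first $n<N$ with $x+X_n\le b_n$, and let $\tau(x)=N$ if there is none. For $1\le j\le N$ and a bounded Borel function $f$, define
\[
\T_jf(x)=\E\left[\rho^{\tau(x)}\,(f*\gamma_{\tau(x)+j})(x+X_{\tau(x)});\ \tau(x)\le N-j\right].
\]
Both $\gamma_n$ and the law of the exercise position may concentrate near the exercise boundary. The next result shows that the two concentrations do not reinforce each other.

\begin{proposition}\label{prop:key}
$\|\T_jf\|_p\le\|f\|_p$ for $1\le p\le\infty$.
\end{proposition}

\begin{proof}
Put $\zeta'=(N-j)\wedge\zeta$, and for $0\le m\le\zeta'$ let
\[
Z_m=\max\{b_{i+j}-X_i:\ m\le i\le\zeta'\}.
\]
Fix $m\le N-j$. Given $X_0,\dots,X_m$ and the event $\{\zeta\ge m\}$, the variable $Z_m+X_m$ has law $\gamma_{m+j}$. Since that event has probability $\rho^m$,
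\begin{equation}\label{eq:path}
\T_jf(x)=\E\left[f(x-Z_{\tau(x)})\,1_{\{\tau(x)\le\zeta'\}}\right].
\end{equation}
Now fix $\zeta$ and the path of the walk. The time $\tau(x)$ is nondecreasing in $x$, and $Z_m$ is nonincreasing in $m$. Hence $x\mapsto x-Z_{\tau(x)}$ is strictly increasing on $\{\tau\le\zeta'\}$. On each of the finitely many intervals $\{\tau=m\}$ this map is a translation, and the images of these intervals are disjoint. So for every path the function of $x$ inside the expectation in \eqref{eq:path} has norm at most $\|f\|_p$. The result follows from Minkowski's inequality.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Q_0,Q_1$ be the operators of any two random walks with the same $\rho\in(0,1)$, and let $u^0_n,u^1_n$ be their prices \eqref{eq:berm}. For $1\le p\le\infty$,
\begin{equation}\label{eq:main}
\|u^1_0-u^0_0\|_p\le2\sum_{\substack{i,l\ge0\\ i+l<N}}\frac{\|Q_0^iQ_1^l(Q_1-Q_0)g\|_p}{i+l+1}.
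\end{equation}
\end{theorem}

\begin{proof}
Put $\phi=(Q_1-Q_0)g$. For $\theta\in[0,1]$, the operator $Q=(1-\theta)Q_0+\theta Q_1$ also belongs to a random walk, and we use the notation above for that walk. By backward induction and dominated convergence, $u_n(x)$ is Lipschitz in $\theta$, uniformly in $x$, and has a right derivative $\dot u_n(x)$ at every $\theta<1$. Proposition~\ref{prop:rep} gives $(Q_1-Q_0)u_{n+1}=\phi*\gamma_{n+1}$. Thus $\dot u_N=0$ and
\[
\dot u_n(x)=1_{\{x>b_n\}}\left(Q\dot u_{n+1}+\phi*\gamma_{n+1}\right)(x),\qquad x\ne b_n .
\]
Fix $\theta$. For all but countably many $x$ we have $\P(x+X_n=b_n)=0$ for every $n$. For these $x$, iteration yields
\[
\dot u_0(x)=\sum_{n=0}^{N-1}\E\left[\rho^n(\phi*\gamma_{n+1})(x+X_n)\,1_{\{\tau(x)>n\}}\right].
\]
Substitute $1_{\{\tau>n\}}=1-\sum_{m=0}^n1_{\{\tau=m\}}$, and write $\phi_j=Q^{j-1}\phi$. The constant $1$ contributes $\phi_{n+1}*\gamma_{n+1}$. By the Markov property at time $m$, the event $\{\tau=m\}$ contributes
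\[
-\E\left[\rho^m(\phi_j*\gamma_{m+j})(x+X_m);\ \tau(x)=m\right],\qquad j=n+1-m .
\]
Collecting the terms with the same $j$, we obtain
\begin{equation}\label{eq:exact}
\dot u_0=\sum_{j=1}^N\left(\phi_j*\gamma_j-\T_j\phi_j\right)\quad\text{a.e.}
\end{equation}
Proposition~\ref{prop:key} and the binomial formula for the commuting operators $Q_0,Q_1$ now give
\[
\|\dot u_0\|_p\le2\sum_{j=1}^N\|\phi_j\|_p\le2\sum_{i+l<N}\binom{i+l}{l}(1-\theta)^i\theta^l\,\|Q_0^iQ_1^l\phi\|_p .
\]
Integrate over $\theta\in[0,1]$. Each binomial weight has integral $1/(i+l+1)$.
\end{proof}

\begin{corollary}\label{cor:lax}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:intro} holds. If moreover the operator norms on $L^p$ satisfy $\|Q_a^n(1-Q_a)\|\le M/(n+1)$ for $a=0,1$ and $0\le n<N$, then
\begin{equation}\label{eq:ritt}
\|u_0^1-u_0^0\|_p\le12(M+1)^2(1+\log N)^2\max_{1\le j\le N}\|Q_1^jg-Q_0^jg\|_p .
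\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:intro}, drop the contraction $Q_1^l$ from \eqref{eq:main} and sum over $l$. For \eqref{eq:ritt}, let $d_j=Q_1^jg-Q_0^jg$ and let $D$ be the maximum on the right. Since $d_{j+N}=Q_1^Nd_j+Q_0^jd_N$, we have $\|d_j\|_p\le(1+j/N)D$ for all $j$. For $0<z<1$ the resolvent identity gives
\[
(Q_1-Q_0)g=(1-zQ_0)(1-zQ_1)\sum_{j\ge1}z^{j-1}d_j .
\]
Take $z=n/(n+1)$ with $n=i+l+1\le N$. The series then has norm at most $6nD$. Also $\|Q_0^i(1-zQ_0)\|\le(M+1)/(i+1)$, and likewise for $Q_1^l$. So the $(i,l)$ term of the sum in \eqref{eq:main} is at most $6(M+1)^2D/((i+1)(l+1))$.
\end{proof}

\subsection{L\'evy processes}
Fix $r>0$ and $T>0$. By a \emph{model} we mean a L\'evy process $X$ with $X_0=0$ and $\E e^{X_t}=e^{rt}$. Its generator is
\[
Lf=rf'+\tfrac12\sigma^2(f''-f')+\int_\R\left[f(\cdot+z)-f-(e^z-1)f'\right]\nu(dz),
\]
where $\sigma\ge0$ and $\nu$ is the L\'evy measure. We write $\pi_t$ for the law of $X_t$, $P_tf=\E f(\cdot+X_t)$, and $\L=\partial_t+L-r$. The American put price is
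\[
u(t,x)=\sup_{\tau\le T-t}\E\left[e^{-r\tau}g(x+X_\tau)\right],\qquad t\le T,
\]
where the supremum is over stopping times. We use the following result of \cite{LM08}: $u$ is continuous, and in the sense of distributions on $\{t<T\}$,
\begin{equation}\label{eq:vi}
\L u\le0,\qquad \L u=0\ \text{ in the continuation region }\{u>g\}.
\end{equation}

Let $u_0$ be the price \eqref{eq:berm} for $Q=e^{-rk}P_k$ and $k=T/N$. Rounding a stopping time up to a multiple of $k$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:bermerr}
0\le u(0,\cdot)-u_0\le rk .
\end{equation}
Letting $k\to0$ in Proposition~\ref{prop:rep} shows that $\gamma(t,\cdot):=(u_{xx}-u_x)(t,\cdot)$ is a nonnegative measure of mass at most $1$.

Let $\kappa_z$ be the measure with density $|e^{z-y}-1|$ for $y$ between $0$ and $z$. Its mass is $e^z-1-z$, and an integration by parts gives
\begin{equation}\label{eq:kappa}
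f(x+z)-f(x)-(e^z-1)f'(x)=\int(f''-f')(x+y)\,\kappa_z(dy).
\end{equation}
Consider two models, indexed by $0$ and $1$, with $\int(e^z-1-z)|\nu_1-\nu_0|(dz)<\infty$. Then
\begin{equation}\label{eq:beta}
(L_1-L_0)f(x)=\int(f''-f')(x+y)\,\beta(dy),\qquad \beta:=\tfrac12(\sigma_1^2-\sigma_0^2)\delta_0+\int\kappa_z\,(\nu_1-\nu_0)(dz).
\end{equation}

\begin{theorem}\label{thm:levy}
For any two such models and $1\le p\le\infty$,
\[
\sup_{0\le t\le T}\|u^1(t,\cdot)-u^0(t,\cdot)\|_p\le2\int_0^T\Phi(t)\,dt,\qquad 
\Phi(t):=e^{-rt}\int_0^1\|\beta*\pi^0_{(1-\theta)t}*\pi^1_{\theta t}\|_p\,d\theta .
\]
The European put prices with maturity $t$ differ by at most $t\,\Phi(t)$ in the same norm.
\end{theorem}

\begin{proof}
Let $F(a,b)=\|\beta*\pi_a^0*\pi_b^1\|_p$. It is nonincreasing in both variables, so $\Phi$ is nonincreasing. Take $Q_a=e^{-rk}P^a_k$ with $k=T/N$. Apply Duhamel's formula
\[
P^1_k-P^0_k=\int_0^kP^0_sP^1_{k-s}(L_1-L_0)\,ds
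\]
to a mollification of $g$. Using \eqref{eq:beta} and $g''-g'=\delta_0$, and then removing the mollifier, we get for $j=i+l+1$
\[
\|Q_0^iQ_1^l(Q_1-Q_0)g\|_p\le e^{-rjk}\int_{ik}^{(i+1)k}F(a,jk-a)\,da .
\]
The sum of the right-hand sides over $i+l=j-1$ is $jk\,\Phi(jk)$. By telescoping, this bounds $\|Q_1^jg-Q_0^jg\|_p$, which proves the European claim. Theorem~\ref{thm:main} gives
\[
\|u^1_0-u^0_0\|_p\le2k\sum_{j=1}^N\Phi(jk)\le2\int_0^T\Phi(t)\,dt .
\]
Let $N\to\infty$, using \eqref{eq:bermerr} and Fatou's lemma. For $t>0$, replace $T$ by $T-t$.
\end{proof}

\begin{corollary}\label{cor:analytic}
Suppose that two models satisfy $\|\pi^a_{t+s}-\pi^a_t\|_1\le Ms/(t+s)$ for $a=0,1$ and $0\le t<t+s\le T$. If $D>0$ and $e^{-rt}\|P^1_tg-P^0_tg\|_\infty\le D$ for all $t\le T$, then
\[
\|u^1(0,\cdot)-u^0(0,\cdot)\|_\infty\le CD\log^2(2+1/D),
\]
where $C$ depends only on $M$ and $rT$.
\end{corollary}

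\begin{proof}
Take $N=\lceil1/D\rceil$. Inequality \eqref{eq:ritt} applies with $M+rT$ in place of $M$. Combine it with \eqref{eq:bermerr}.
\end{proof}

The hypothesis on $\pi^a$ expresses analyticity of the semigroups in $L^1$. It holds, for example, for any model with $\sigma>0$, because then $\|\partial_t\pi_t\|_1\le C(1+\|\pi_t''\|_1)\le C/t$.

\section{A Family of Jump Diffusions Approximating the American Put Price to Second Order}

\subsection{The approximating jump diffusions}
Fix a model. For $0<\eps\le1/10$ let
\[
\sigma_\eps^2=\int_{|z|\le\eps}z^2\nu(dz),\qquad \psi(z)=e^z-1-z-\tfrac12z^2,\qquad \psi_\eps=\int_{|z|\le\eps}\psi(z)\,\nu(dz).
\]
We assume $\sigma_\eps>0$, since otherwise there is nothing to approximate. The approximating model has L\'evy measure $1_{\{|z|>\eps\}}\nu+\nu'$ and squared volatility $\sigma^2+\varsigma^2$, where $\varsigma^2=\sigma_\eps^2-\int z^2d\nu'$. We consider two choices of $\nu'$.
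\begin{enumerate}
\item[1)] In the \emph{plain} approximation, which is that of \cite{AR}, $\nu'=0$.
\item[2)] In the \emph{corrected} approximation, $\nu'$ is the nonnegative multiple of Lebesgue measure on $[2\eps,3\eps]$ (if $\psi_\eps\ge0$) or on $[-3\eps,-2\eps]$ (if $\psi_\eps<0$) for which $\int\psi\,d\nu'=\psi_\eps$.
\end{enumerate}
Since $e^{-|z|}\le6\psi(z)/z^3\le e^{|z|}$, we have $\int z^2d\nu'\le\frac12e^{4\eps}\sigma_\eps^2\le\frac34\sigma_\eps^2$. So in both cases we obtain a jump diffusion of finite activity, with
\begin{equation}\label{eq:var}
\varsigma^2\ge\sigma_\eps^2/4 .
\end{equation}
We give the index $0$ to the true model and the index $1$ to the approximation, and denote their prices by $u$ and $u^\eps$.

Put $\bar\psi=\psi_\eps$ in the plain case and $\bar\psi=0$ in the corrected case. The measure $\beta$ in \eqref{eq:beta} is supported in $[-3\eps,3\eps]$, and $\|\beta\|_1\le C\sigma_\eps^2$. As $\kappa_z$ has mass $\psi(z)+z^2/2$ and first moment $\psi(z)$, both the mass and the first moment of $\beta$ equal $-\bar\psi$. By Taylor's formula, with an absolute constant $C$,
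\begin{equation}\label{eq:taylor}
\|\beta*f\|_p\le C\sigma_\eps^2\|f\|_p,\qquad
\|\beta*f\|_p\le|\bar\psi|\left(\|f\|_p+\|f'\|_p\right)+C\sigma_\eps^2\eps^2\|f''\|_p .
\end{equation}

\subsection{Convergence for arbitrary L\'evy measures}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for every model and $0\le t\le T$, the corrected approximation satisfies
\[
\|u^\eps(t,\cdot)-u(t,\cdot)\|_1\le C\eps^2\Lambda^2,\qquad \|u^\eps(t,\cdot)-u(t,\cdot)\|_\infty\le C\eps\Lambda,\qquad \Lambda:=\log\left(2+T\sigma_\eps^2/\eps^2\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:var}, $\pi^1_b$ has a Gaussian convolution factor of variance $\sigma_\eps^2b/4$. Apply \eqref{eq:taylor} to this factor. With $v=\sigma_\eps^2b/\eps^2$ we get
\[
\|\beta*\pi_a^0*\pi_b^1\|_1\le C\sigma_\eps^2\min(1,v^{-1}),\qquad
\|\beta*\pi_a^0*\pi_b^1\|_\infty\le C\sigma_\eps^2\eps^{-1}v^{-1/2}\min(1,v^{-1}).
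\]
For $f\ge0$ we have $\int_0^T\!\int_0^1f(\theta t)\,d\theta\,dt=\int_0^Tf(b)\log(T/b)\,db$. So, with $V=T\sigma_\eps^2/\eps^2$, Theorem~\ref{thm:levy} bounds the two errors by
\[
C\eps^2\int_0^V\min(1,v^{-1})\log\frac Vv\,dv\le C\eps^2\Lambda^2,\qquad
C\eps\int_0^Vv^{-1/2}\min(1,v^{-1})\log\frac Vv\,dv\le C\eps\Lambda .\qedhere
\]
\end{proof}

If only the first inequality in \eqref{eq:taylor} is used, the same proof gives, for both approximations,
\begin{equation}\label{eq:crude}
\|u^\eps(t,\cdot)-u(t,\cdot)\|_\infty\le C\sigma_\eps\sqrt{T-t}.
\end{equation}

\subsection{Convergence for stable-like L\'evy measures}
We will use the following conditions, in which $\alpha\in(0,2)$ and $C_0,c_0,z_0>0$.
\begin{enumerate}
\item[(A)] $\nu$ has a density with $\nu(z)\le C_0|z|^{-1-\alpha}$ for all $z$, and $\nu(z)\ge c_0|z|^{-1-\alpha}$ on at least one of the intervals $(-z_0,0)$ and $(0,z_0)$.
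\item[(B)] $\int z^2\nu(dz)<\infty$, and if $\alpha\ge1$ then $|\nu(z)-\nu(-z)|\le C_0z^{-\alpha}$ for $0<z<1$.
\end{enumerate}
Both hold for CGMY with $\alpha=Y\in(0,2)$ and for NIG with $\alpha=1$, when the tails are exponentially damped. From now on constants may depend on the true model and on $T$, but not on $\eps$ or on mesh sizes.

\begin{proposition}\label{prop:smooth}
Assume the lower bound in {\rm(A)}. For either approximation, $0\le\theta\le1$ and $0<t\le T$, the law $\pi=\pi^0_{(1-\theta)t}*\pi^1_{\theta t}$ satisfies $\|\pi^{(j)}\|_1\le Ct^{-j/\alpha}$ for $j=1,2,3$. In particular $\|\pi\|_\infty\le Ct^{-1/\alpha}$.
\end{proposition}

\begin{proof}
The norms are nonincreasing in $t$, so we may assume $\ell:=t^{1/\alpha}\le z_0$. Let $\nu_*$ be the one-sided lower bound in (A), restricted to $|z|\le\ell$. By \eqref{eq:var}, $\pi$ has as a convolution factor the centered infinitely divisible law with L\'evy measure $t(1-\theta1_{\{|z|\le\eps\}})\nu_*$ and Gaussian variance $\frac14\theta t\int_{|z|\le\eps}z^2d\nu_*$. Rescale this law by $1/\ell$. Its variance is then at most $c_0/(2-\alpha)$. Since $1-\cos y\le y^2/2$, its characteristic function $\varphi$ satisfies
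\[
|\varphi(\xi)|\le\exp\Big(-\frac{c_0}4\int_0^1\frac{1-\cos\xi z}{z^{1+\alpha}}\,dz\Big)\le Ce^{-c|\xi|^\alpha},\qquad|\varphi'(\xi)|\le C|\xi||\varphi(\xi)| .
\]
By Plancherel's theorem its density $f$ has $\|(1+|x|)f^{(j)}\|_2\le C$, and hence $\|f^{(j)}\|_1\le C$. Scaling back gives the result.
\end{proof}

To pass from mean to pointwise errors we need an interior estimate that is uniform in $\eps$. Its proof uses the standard absorption argument of regularity theory. Let $B_d$ denote the open square in the $(t,x)$-plane with half-side $d$ and a given center.

\begin{proposition}\label{prop:mv}
Assume {\rm(A)}. Let $\L$ be the operator of the true model or of either approximation, and let $0<d\le1$. If $f$ is a finite signed measure on $\R^2$ and $\L f=0$ in $B_{2d}$, then $f$ has a density on $B_d$ that is bounded by $C_d\|f\|_1$. The constant does not depend on $\eps$ or on the center.
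\end{proposition}

\begin{proof}
After mollifying and normalizing, we may assume that $f$ is smooth with bounded derivatives, that $\|f\|_1\le1$, and that $\L f=0$ in $B_{3d/2}$. Uniformly in $\eps$, the process $X$ has bounded volatility, bounded drift (for truncation at $1$), and L\'evy density at most $C|z|^{-1-\alpha}$. For the last point, note that $\nu'$ has mass at most $\sigma_\eps^2/\eps^2\le C\eps^{-\alpha}$.

Let $A(R)=\sup_{B_R}|f|$, let $d\le R<R+2a\le3d/2$, and let $(t,x)\in B_R$. Let $T_1$ be the time of the first jump of $X$ of absolute size greater than $a$. Let $Y$ be $X$ with all such jumps deleted, and let $T_2$ be the first time that $|Y|>a$. We have $\operatorname{Var}Y_s\le Cs$ and $|\E Y_s|\le Cs/a$. So for small $\eta>0$ and $s\le\eta a^2$, Doob's inequality gives $\P(T_2\le s)\le C\eta$. Also $|Y_{T_2}|\le2a$. Dynkin's formula at $s\wedge T_1\wedge T_2$ gives
\[
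|f(t,x)|\le\E|f(t+s,x+X_s)|+\E\left[|f(t+T_1,x+X_{T_1})|;\,T_1\le s\right]+C\eta A(R+2a).
\]
The pair $(T_1,X_{T_1})$ has a density bounded by $Ca^{-1-\alpha}$, which bounds the second term. By Proposition~\ref{prop:smooth}, the average of the first term over $s\in[\eta a^2/2,\eta a^2]$ is at most $C(\eta a^2)^{-1-1/\alpha}$. With $q=2+2/\alpha$ we conclude that
\[
A(R)\le C\eta A(R+2a)+C_\eta a^{-q}.
\]
Fix $\eta$ with $C\eta\le2^{-q-1}$, and iterate from $R=d$ with $a=2^{-i}d/8$, $i=0,1,\dots$. The resulting series converges and $A(3d/2)$ is finite, so $A(d)\le Cd^{-q}$.
\end{proof}

\begin{theorem}\label{thm:stable}
Assume {\rm(A)}, and let $\Er=\eps^2+|\bar\psi|\int_{\eps^\alpha}^1t^{-1/\alpha}dt$. For either approximation, and for every compact subset $\mathcal K$ of $\{0\le t<T,\ u>g\}$,
\[
\sup_{0\le t\le T}\|u^\eps(t,\cdot)-u(t,\cdot)\|_1\le C\Er,\qquad \sup_{\mathcal K}|u^\eps-u|\le C_{\mathcal K}\Er .
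\]
For the corrected approximation $\Er=\eps^2$. For the plain one, $\Er\le C\eps^2$ if $\alpha<1$ or if {\rm(B)} holds.
\end{theorem}

\begin{proof}
We have $\sigma_\eps^2\le C\eps^{2-\alpha}$. Use the first inequality in \eqref{eq:taylor} for $t\le\eps^\alpha$, and the second one with Proposition~\ref{prop:smooth} for $t>\eps^\alpha$. Uniformly in $\theta\in[0,1]$,
\begin{equation}\label{eq:kernel}
\int_0^T\|\beta*\pi^0_{(1-\theta)t}*\pi^1_{\theta t}\|_1\,dt\le C\eps^2+C\int_{\eps^\alpha}^{T\vee1}\left(|\bar\psi|t^{-1/\alpha}+\eps^{4-\alpha}t^{-2/\alpha}\right)dt\le C\Er .
\end{equation}
Theorem~\ref{thm:levy} gives the $L^1$ bound. The statement about the plain approximation follows from $|\psi_\eps|\le C\eps^{3-\alpha}$ if $\alpha<1$, and from $|\psi_\eps|\le C\eps^{4-\alpha}$ if $\alpha\ge1$ and (B) holds.

For the pointwise bound it is enough to consider small $\eps$ and a neighborhood of one point of $\mathcal K$, which we take as the center of the squares. The estimates above hold for every horizon, so we may use them with $T+3$ in place of $T$. Choose $d<1/8$ such that the closure of $B_{8d}$ lies in $\{t<T,\ u>g\}$. For small $\eps$ we have $3\eps<d$ and, by \eqref{eq:crude}, $u^\eps>g$ on $B_{8d}$.

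Restrict $f=u^\eps-u$ and $\gamma=u_{xx}-u_x$ to $-1<t<T$ and extend them by zero. As measures on $\R^2$ they satisfy $\|f\|_1\le C\Er$ and $\|\gamma\|_1\le T+1$. Write $\check\beta$ and $\check\pi$ for the reflections of $\beta$ and $\pi$ in the origin. By \eqref{eq:vi} and \eqref{eq:beta},
\[
\L_0\gamma=0,\qquad \L_1f=-\check\beta*_x\gamma\qquad\text{in }B_{8d}.
\]
Proposition~\ref{prop:mv} shows that $\gamma\le C$ on $B_{4d}$.

Define the space-time kernel
\[
\Gamma(t,\cdot)=e^{rt}\,\check\beta*\check\pi^1_{-t}\;1_{\{-T-3<t<0\}} .
\]
Then $\|\Gamma\|_1\le C\Er$ by \eqref{eq:kernel} with $\theta=1$, and $\L_1\Gamma=-\delta_0\otimes\check\beta$ on $\{t>-T-3\}$. The right-hand side is supported in $\{0\}\times[-3\eps,3\eps]$. So Proposition~\ref{prop:mv} gives
\begin{equation}\label{eq:far}
|\Gamma(t,x)|\le C\Er\qquad\text{for a.e. }(t,x)\text{ with }t\ge-T-1,\ \max(|t|,|x|)\ge3d .
\end{equation}
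Let $W=\Gamma*\gamma$, the convolution being taken in $\R^2$. Split it according to whether the argument of $\Gamma$ satisfies $\max(|t|,|x|)<3d$ or not. On $B_d$ the first part is at most $\|\Gamma\|_1\sup_{B_{4d}}\gamma$, and by \eqref{eq:far} the second is at most $C\Er\|\gamma\|_1$. Hence $|W|\le C\Er$ a.e.\ on $B_d$.

Finally, $\L_1(f-W)=0$ in $B_{8d}$ and $\|f-W\|_1\le C\Er$. A third use of Proposition~\ref{prop:mv} gives $|f-W|\le C\Er$ a.e.\ on $B_d$. As $f$ is continuous there, $|f|\le C\Er$ on $B_d$.
\end{proof}

\begin{remark}
Let $v_n$ be the $n$-th iterate of \cite{BX} for the corrected approximation, and let $\lambda$ be its jump intensity. By \cite[Remark 2.1]{BX}, $v_n$ is the value of the put when exercise is forced at the $n$-th jump. Hence $0\le u^\eps-v_n\le(\lambda T)^n/n!\le e^{-n}$ for $n\ge e^2\lambda T$. We always have $\lambda\le C\eps^{-2}$, and $\lambda\le C\eps^{-\alpha}$ under {\rm(A)}. Choose $\eps$ to be a large multiple of $n^{-1/2}$ or of $n^{-1/\alpha}$, respectively. Then $n$ stopping problems for geometric Brownian motion give the price in every model with mean error $O(n^{-1}\log^2n)$ on bounded intervals. Under {\rm(A)} they give it with error $O(n^{-2/\alpha})$ at every point of the continuation region.
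\end{remark}

\section{A Numerical Algorithm for Infinite Activity and its Convergence Analysis}

\subsection{The numerical algorithm}
In this section we assume (A) and (B); any $\sigma\ge0$ is allowed. Let $h=\Delta x\le1$ and $k=\Delta t=T/N$, with $N\ge2$. With the finite measure $G(dz)=\sigma^2\delta_0(dz)+z^2\nu(dz)$, the generator can be written as
\[
Lf=(\E X_1)f'+\int\Psi_f(z)\,G(dz),\qquad
\Psi_f(z):=\int_0^1(1-s)f''(\cdot+sz)\,ds .
\]
For $z\ne0$ we have $\Psi_f(z)=(f(\cdot+z)-f-zf')/z^2$. We interpolate $\Psi_f$ linearly in $z$; a weighted quadrature of difference quotients of this kind was used for the fractional Laplacian in \cite{DWZ}. Let $I_h$ be piecewise linear interpolation at the nodes $jh$, $j\in\mathbb Z\setminus\{0\}$, and let $\chi_j$ be the corresponding hat functions. Define
\[
w_j=\frac1{(jh)^2}\int\chi_j\,dG\ge0,\qquad L_hf=\sum_{j\ne0}w_j\left(f(\cdot+jh)-f\right),\qquad\omega=\E X_1-\sum_{j\ne0}jh\,w_j .
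\]
Then
\begin{equation}\label{eq:consist}
L_hf+\omega f'-Lf=\int(I_h\Psi_f-\Psi_f)\,dG .
\end{equation}
The interpolant of $1/z$ is odd and bounded by $2/|z|$. Therefore
\[
\Big|\sum_j jh\,w_j\Big|\le2\int_0^\infty z|\nu(z)-\nu(-z)|\,dz<\infty,
\]
and $\omega$ is bounded uniformly in $h$.

We absorb the drift $\omega$ by moving the grid. Let $x_l^m=x_0+lh+\omega mk$ for $l\in\mathbb Z$, with $x_0$ arbitrary, and let $g^m_l=g(x^m_l)$. The implicit scheme is $U^N=g^N$ and, for $m=N-1,\dots,0$,
\begin{equation}\label{eq:scheme}
U^m_l=\max\left\{g^m_l,\ \frac{e^{-rk}U_l^{m+1}+k\sum_jw_jU^m_{l+j}}{1+k\sum_jw_j}\right\}.
\end{equation}
Equivalently, $\min\{(1-kL_h)U^m-e^{-rk}U^{m+1},\,U^m-g^m\}=0$. The right-hand side of \eqref{eq:scheme} is a monotone contraction of $\ell^\infty$ in $U^m$. So there is a unique bounded solution, it increases with the data, and it lies below every bounded supersolution.

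As in \cite{BX}, we solve \eqref{eq:scheme} by a global iteration. Let $U_{(0)}=g$, and let $U_{(n)}$ solve \eqref{eq:scheme} with the terms $|j|\ge2$ evaluated at $U_{(n-1)}$. Each time step is then a tridiagonal complementarity problem. The argument of \cite[Propositions 3.1 and 3.3]{BX} carries over. By comparison, $U_{(n-1)}\le U_{(n)}\le U\le1$. Put $\lambda=\sum_{|j|\ge2}w_j\le Ch^{-\alpha}$ and $E_n=\sup_{l,m}(U-U_{(n)})$. Subtracting the two equations gives $(1+k\lambda)E_n\le e^{-rk}E_n+k\lambda E_{n-1}$, and so
\[
0\le U-U_{(n)}\le\left(\frac{\lambda}{\lambda+(1-e^{-rk})/k}\right)^n .
\]
It remains to compare $U$ with the true price.

\subsection{Convergence of the numerical algorithm}
The resolvent $R=(1-kL_h)^{-1}$ is convolution with a probability measure. Hence
\[
Q_0=e^{-rk}P_k,\qquad Q_1f=e^{-rk}(Rf)(\cdot+\omega k)
\]
are the operators of two random walks. We first estimate the truncation error on European prices.

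\begin{proposition}\label{prop:trunc}
Under {\rm(A)} and {\rm(B)}, $\|(Q_1-Q_0)Q_0^ig\|_1\le C(k+h^2)/(i+1)$ for $0\le i<N$.
\end{proposition}

\begin{proof}
By Fatou's lemma we may replace $g$ by a mollification, for which still $\|g''\|_1\le2$. Let $A=L-\omega\partial_x$, so that $e^{tA}$ is $P_t$ followed by a translation. For $0<t\le T$, Proposition~\ref{prop:smooth} and the Gaussian factor of $\pi_t$ give
\begin{equation}\label{eq:der}
\|\pi_t^{(j)}\|_1\le Ct^{-j/\alpha},\qquad\sigma^j\|\pi_t^{(j)}\|_1\le Ct^{-j/2},\qquad j=1,2 .
\end{equation}
Therefore, for smooth bounded $f$,
\[
\|AP_tf\|_1\le C\Big(1+t^{-1/2}+\int\min(z^2t^{-1/\alpha},|z|)\,\nu(dz)\Big)\|f'\|_1\le Ct^{-1/2}\|f'\|_1 ,
\]
because the minimum is at most $t^{-1/2}|z|^{1+\alpha/2}$, and $|z|^{1+\alpha/2}$ is $\nu$-integrable. Applying this twice with $t/2$ yields
\begin{equation}\label{eq:time}
\|A^2P_tg\|_1\le C/t .
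\end{equation}

Next let $f=P_tg$. We have $\|\Psi_f(z)\|_1\le1$, and
\[
\partial_z^2\Psi_f(z)=\int_0^1s^2(1-s)f''''(\cdot+sz)\,ds=\frac1{z^2}\Big(f''(\cdot+z)+\int_0^1(2-6s)f''(\cdot+sz)\,ds\Big).
\]
It follows that $\|I_h\Psi_f(z)-\Psi_f(z)\|_1\le Ch^2\min(\|f''''\|_1,z^{-2})$. (For $|z|\le h$, the bound by $Ch^2z^{-2}$ comes from $\|\Psi_f\|_1\le1$.) By \eqref{eq:consist} and \eqref{eq:der},
\begin{equation}\label{eq:space}
\|(L_h-A)P_tg\|_1\le Ch^2\Big(\frac1t+\int\min(z^2t^{-2/\alpha},1)\,\nu(dz)\Big)\le\frac{Ch^2}t .
\end{equation}

Up to a translation and the discount factor, $Q_1-Q_0$ equals
\[
R-e^{kA}=R\Big(\int_0^ksA^2e^{sA}\,ds+k(L_h-A)e^{kA}\Big).
\]
Apply this to $P_{ik}g$. By \eqref{eq:time} and \eqref{eq:space}, the norm of the result is at most
\[
C\int_0^k\frac{s\,ds}{ik+s}+\frac{Ch^2}{i+1}\le\frac{C(k+h^2)}{i+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:scheme}
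Under {\rm(A)} and {\rm(B)}, for every bounded interval $J$,
\[
h\sum_{l:\,x_l^0\in J}\left|U^0_l-u(0,x_l^0)\right|\le C_J\,(k+h^2)\log^2N .
\]
\end{theorem}

\begin{proof}
Let $u^0_m,u^1_m$ be the prices \eqref{eq:berm} for $Q_0,Q_1$, and let $f=u^1_0-u^0_0$. By \eqref{eq:intro} and Proposition~\ref{prop:trunc}, $\|f\|_1\le C(k+h^2)\log^2N$. By Proposition~\ref{prop:rep}, $\|f''\|_1\le4$. The error formula of the midpoint rule, applied cell by cell, then gives
\[
h\sum_l|f(x_l^0)|\le\|f\|_1+\tfrac18h^2\|f''\|_1\le C(k+h^2)\log^2N .
\]
In view of \eqref{eq:bermerr}, it remains to show that $\bar U^m_l:=u^1_m(x^m_l)$ satisfies $0\le U-\bar U\le Ck$.

We have $\bar U^m=\max(g^m,e^{-rk}R\bar U^{m+1})$ and $U^m\ge\max(g^m,e^{-rk}RU^{m+1})$, so $U\ge\bar U$ by induction. The step of the walk $Q_1$ has mean $k\,\E X_1$ and variance $kG(\R)+k^2(\E X_1-\omega)^2$. Since $|g'|\le1$ and $g''\ge-1$, this gives $Q_1g\ge g-a$ with $a=Ck$. Put $Z^N=g^N+a$ and $Z^m=e^{-rk}R\bar U^{m+1}+a$ for $m<N$. Then $g^m\le Z^m\le\bar U^m+a$, and
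\[
(1-kL_h)Z^m=e^{-rk}\bar U^{m+1}+a\ge e^{-rk}Z^{m+1}.
\]
So $Z$ is a supersolution of \eqref{eq:scheme}, and $U\le Z\le\bar U+a$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:scheme} bounds the mean error over the nodes. We do not claim the same order at each node, and we have not estimated the additional error from truncating the grid.
\end{remark}

\section{The Sharpness of the Convergence Rates}

In this section we show that the exponents in Theorem~\ref{thm:all} cannot be raised, even for a single fixed model. The example also shows that short maturities have to appear in Theorem~\ref{thm:levy}, since the European error at maturity $T$ alone does not control the American error. It rests on the failure of smooth fit, which is known from \cite{LM12}; we include the short argument for our case.

\begin{proposition}\label{prop:sharp}
Let $\sigma=0$ and $\nu(dz)=z^{-2}(\log|z|)^{-2}1_{\{-1/2<z<0\}}dz$, and let $r,T>0$. For $1\le p\le\infty$ there are $c,C>0$ such that the corrected approximation satisfies
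\[
\|u^\eps(0,\cdot)-u(0,\cdot)\|_p\ge c\left(\eps/\log^2\eps\right)^{1+1/p},\qquad\|P_T^1g-P_T^0g\|_p\le C\eps^3 .
\]
\end{proposition}

\begin{proof}
Here $\sigma_\eps^2$ is of exact order $\eps/\log^2\eps$, and the lower bound in (A) holds with $\alpha=1/2$. So the European estimate follows from Theorem~\ref{thm:levy}, \eqref{eq:taylor} and Proposition~\ref{prop:smooth}.

We first show that $\gamma(0,\cdot)$ has an atom. Since $\int|z|\nu(dz)<\infty$, we can write $Lf=d_0f'+\int(f(\cdot+z)-f)\,\nu(dz)$ with $d_0=r+\int(1-e^z)\nu(dz)>0$. Let $w=u-(1-e^x)\ge0$. It is nonincreasing in $t$. It is convex in $e^x$ and vanishes as $x\to-\infty$, so it is nondecreasing in $x$. Since $u>0$ for $t<T$, the continuation region is $\{w>0\}$. There $\L w=r$ by \eqref{eq:vi}, and as all jumps are negative,
\[
d_0w_x=r+rw-w_t-\int\left(w(t,x+z)-w(t,x)\right)\nu(dz)\ge r .
\]
By continuity, $w(0,\cdot)$ has slope at least $r/d_0$ wherever it is positive. As $w\ge0$, it follows that $w(0,\cdot)$ vanishes exactly on a half-line $(-\infty,b]$ with $b$ finite, and that $\gamma(0,\{b\})\ge r/d_0$.

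Next we bound $\gamma^\eps=u^\eps_{xx}-u^\eps_x$. Let $X$ be the approximating process and let $s>0$. The process $g(x+X_t-rt)$ is a submartingale that dominates the discounted payoff, so $g(x)\le u^\eps(T-s,x)\le\E g(x+X_s-rs)$. Since $\int(g(x+y)-g(x))\,dx=-y$, we get
\[
\|u^\eps(T-s,\cdot)-g\|_1\le rs-\E X_s\le Cs .
\]
By dynamic programming and Proposition~\ref{prop:smooth}, for $-1<t<T/2$,
\[
0\le u^\eps(t-s,\cdot)-u^\eps(t,\cdot)\le P^1_{T-t}\left(u^\eps(T-s,\cdot)-g\right)\le Cs .
\]
The jump part of $L_1u^\eps$ is nonnegative by \eqref{eq:kappa}. Hence \eqref{eq:vi} gives
\[
\tfrac12\varsigma^2\gamma^\eps\le-u^\eps_t+r(u^\eps-u^\eps_x)\le C
\]
for these $t$. By \eqref{eq:var} and continuity, $\gamma^\eps(0,\cdot)$ has a density bounded by $C/\sigma_\eps^2$.

Finally, let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. Put $f(x)=\chi((x-b)/a)$, where $a=c\sigma_\eps^2\le1$. If $c$ is small enough,
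\[
\int(u-u^\eps)(0,x)\,(f''+f')(x)\,dx=\int f(x)\,(\gamma-\gamma^\eps)(0,dx)\ge\frac r{d_0}-\frac{Ca}{\sigma_\eps^2}\ge\frac r{2d_0}.
\]
By H\"older's inequality the left-hand side is at most $Ca^{-1-1/p}\|u^\eps(0,\cdot)-u(0,\cdot)\|_p$. This proves the lower bound.
\end{proof}

\end{document}
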